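# Small Deviation from the Mean: An Excluded Minor Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

For which objective functions does a random point do at least as well as the mean, with a probability that does not decay with the dimension? We answer this question for every class of real functions on Boolean cubes that is closed under taking minors, that is, under fixing, identifying and renaming variables and adding unused ones. The *index* $d$ of such a class is the largest number of variables in which it approximates the indicator of a point, up to positive scaling and translation. If $d$ is infinite, the worst-case fraction of $\{0,1\}^n$ that reaches the mean is exactly $2^{-n}$. If $d$ is finite and $n\ge d$, the worst-case probability over independent bits with biases in $[\lambda,1-\lambda]$ is $\lambda^d$, up to a factor depending only on the class. Under the corresponding local condition, we prove a Feige-type inequality for nonlinear functions of independent real variables with a one-sided bound on the effect of each variable. We also show that a minor-closed class has uniform bounds on both sides of the mean, for unbiased bits, if and only if its kurtosis is bounded. The proofs cut a triangular transport into monotone blocks.

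**Keywords:** small deviation, minor of a function, Knothe–Rosenblatt transport, Feige's inequality, kurtosis.

**MSC subject classification:** 60E15, 60C05, 90C27.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ have independent coordinates and let $f$ be a real function. We look for lower bounds, independent of $n$, on

$$\mathrm{Prob}\{f(X)\ge \mathsf E[f(X)]-a\}\tag{1.1}$$

when $a$ is zero or small. He, Zhang and Zhang [9] obtained such bounds from the fourth moment. They showed that more than $3\%$ of the cuts of a weighted graph are at least as heavy as the average cut, and they improved Feige's inequality [5] for sums.

These results raise the question of which property of the objective is responsible. Bounded kurtosis is sufficient, but it is not necessary. The cut function of one hyperedge on $n$ vertices has kurtosis about $2^{n-1}$, yet almost every cut beats the average. Some hypothesis is needed, because $x_1x_2\cdots x_n$ reaches its mean at only one point of $\{0,1\}^n$. We prove that, for classes closed under minors, point indicators of this kind are the only obstruction.

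### 1.1 Our results

A *minor* of $f:\{0,1\}^n\to\mathbb R$ is a function of bits $z_1,\dots,z_k$ obtained by replacing each $x_i$ with $0$, with $1$, or with one of the $z_j$. Negations are not allowed. A nonempty class $\mathcal C$ is *minor-closed* if it contains all minors of its members. Polynomials of bounded degree form such a class, as do submodular functions. So do the objectives of any Boolean valued constraint problem, of unbounded arity, in which constraints may contain constants and repeated variables. We do not require $\mathcal C$ to be closed under sums.

The *index* $d(\mathcal C)$ is the supremum of all $k\ge1$ for which the indicator of some point of $\{0,1\}^k$ is a limit of functions $\alpha g+\beta$, with $g\in\mathcal C$, $\alpha>0$ and $\beta\in\mathbb R$. It is $0$ if there is no such $k$. For $0<\lambda\le 1/2$, put

$$\pi_n(\mathcal C,\lambda)=\inf\ \mathrm{Prob}\{f(X)\ge\mathsf E[f(X)]\},$$

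where $f\in\mathcal C$ has $n$ variables and the $X_i$ are independent bits with means in $[\lambda,1-\lambda]$.

Our main result, Theorem 4.2, determines this quantity for every minor-closed class. With $d=d(\mathcal C)$,

$$\pi_n(\mathcal C,\lambda)=\lambda^n\quad(n\le d),\qquad\qquad \gamma\lambda^d\le\pi_n(\mathcal C,\lambda)\le\lambda^d\quad(n\ge d),\tag{1.2}$$

where $\gamma>0$ depends only on $\mathcal C$. In particular, the worst-case fraction of points that reach the average is either bounded away from zero or equal to $2^{-n}$ for every $n$. No intermediate rate occurs.

There is also a statement about a single, arbitrary function. Call a function on a cube a *spike* if exactly one point has value at least the uniform average. Theorem 4.3 shows that if $f$ has no spike minor in $k$ variables, then for unbiased bits

$$\mathrm{Prob}\{f(X)\ge\mathsf E[f(X)]\}\ge 2^{-(1+o(1))k^2}.\tag{1.3}$$

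The order $k^2$ in the exponent is best possible.

Theorem 4.4 identifies the scope of the fourth moment approach. For a minor-closed class and unbiased bits, the probabilities of being at least the mean and at most the mean are both bounded below if and only if the kurtosis is bounded. Thus moments account for all two-sided bounds, while (1.2) also accounts for the one-sided ones.

These results rest on an inequality for arbitrary independent real variables, proved in Section 2. It concerns *$(d,M)$-tame* functions, which satisfy a quantitative form of "index at most $d$" (Definition 2.1). Section 3 draws two consequences for integrable tame $f$, with constants $c>0$ depending only on $d$ and $M$.

- If averaging over any one variable lowers $f$ by at most $\Delta$, then (1.1) is at least $c\,a/(a+\Delta)$ for all $a>0$.
- With no further assumption, there is probability at least $c$ that changing at most $d$ coordinates of $X$ brings $f$ up to its mean.

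Section 5 gives applications. One concerns the minimum of $r$ objectives, each submodular or of degree at most $d$. Such a minimum need not be submodular, have low degree, or have bounded kurtosis. It nevertheless reaches its average on a fraction of the cube bounded below in terms of $r$ and $d$.

The constants are small. For sums, graph cuts and polynomials they are weaker than those cited below. The contribution is to determine when a bound exists and what its order is.

### 1.2 Related Literature

For a centered, nonzero random variable $Y$ with finite fourth moment, Theorem 2.3 of [9] gives

$$\mathrm{Prob}\{Y>0\}\ge(2\sqrt3-3)\,\frac{(\mathsf E[Y^2])^2}{\mathsf E[Y^4]}.\tag{1.4}$$

Related fourth moment arguments appear in Berger [3], Alon, Gutin and Krivelevich [1], and Veraar [19]. For nonconstant polynomials of degree $d$, hypercontractivity gives the lower bound $e^{-2d}/4$ for unbiased bits, and $(c\lambda)^d$ when all atoms are at least $\lambda$ [16, Theorems 9.24 and 10.23]. Formula (1.2) shows that the index plays the role of the degree in every minor-closed class.

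Feige [5] proved that independent nonnegative variables with means at most one have sum below its expectation plus $a$ with probability at least $\min\{a/(1+a),1/13\}$. His conjectured constant $1/e$ for $a=1$ was established in 2026 [6, 15]; see also [13]. These results concern sums.

For convex functions of a Gaussian vector, Kwapień [12] proved that the median is at most the mean. Paouris and Valettas [17] proved a one-sided deviation inequality in the same setting. The concentration inequalities for submodular functions in [2, 20] involve a Lipschitz constant and give no lower bound on (1.1) at $a=0$.

Our proof adapts several known ideas. Bourgain [4] used the Knothe map [11] to compare moments of polynomials on convex bodies. Nazarov, Sodin and Volberg [14] passed from inequalities on lines to dimension-free inequalities for log-concave measures. Here small cubes take the place of lines. Separating the upward and downward parts of a coupling occurs in transport proofs of the four functions theorem [7]. Cutting at successive stopping times is in the spirit of Hoffmann-Jørgensen's inequality [10]. For the algebraic theory of minors of functions, see Pippenger [18].

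## 2 Tame Functions: Transport Approach

Let $X_1,\dots,X_n$ be independent real random variables, and let $D$ be the product of their closed supports. All functions on $D$ are Borel. We write $\mathsf Ef$ for $\mathsf E[f(X)]$ and $f_\pm=\max\{\pm f,0\}$. The operator $\mathsf E_i$ averages over coordinate $i$ and leaves the others fixed.

A *$k$-cube* in $D$ is a map $z\mapsto x(z)$ from $\{0,1\}^k$ to $D$ in which each coordinate $x_i(z)$ is a nondecreasing, possibly constant, function of one bit of $z$. The function $g(z)=f(x(z))$ is a *minor* of $f$. For $D=\{0,1\}^n$ this agrees with the earlier definition. A minor of a minor is again a minor.

**Definition 2.1.** Let $d\ge0$ be an integer and let $M\ge0$. A function is *$(d,M)$-tame* if each of its minors $g$ in $d+1$ variables satisfies, at every vertex $z$,

$$g(z)\le \max_{w\ne z}g(w)+M\Big(\max_{w\ne z}g(w)-\min_{w\ne z}g(w)\Big).\tag{2.1}$$

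The condition limits how far one value can stand above the others. It does not limit how far a value can lie below them. Tameness is preserved by positive scaling and by adding constants. It is also preserved when $M$ or $d$ is increased; for $d$, apply (2.1) on a face containing $z$.

We first construct the transport. Take $D=(0,1)^n$ with Lebesgue measure, and let $\psi$ be bounded above and below by positive constants. Let $\psi_i(x_1,\dots,x_i)$ be the integral of $\psi$ over the remaining coordinates, so that $\psi_0=\mathsf E\psi$. Define

$$h_i=\frac{\psi_i}{\psi_{i-1}},\qquad T_i(x)=\int_0^{x_i}h_i(x_1,\dots,x_{i-1},t)\,dt.$$

Then

$$\int_0^1h_i\,dx_i=1,\qquad \prod_{i=1}^nh_i(x)=\frac{\psi(x)}{\mathsf E\psi}.\tag{2.2}$$

Call $i$ *rising* at $x$ if $T_i(x)\ge x_i$, and *falling* otherwise.

Fix $K>1$ and scan the indices in increasing order. Keep two blocks open, one rising and one falling, both initially empty. Put each index into the open block of its type. As soon as the product of the $h_i(x)$ over a block is at least $K$, close it and open a new empty block of the same type. Label the rising blocks $(+,1),(+,2),\dots$ and the falling blocks $(-,1),(-,2),\dots$.

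For a set $I$ of labels, let $S^I(x)$ be obtained from $x$ by replacing $x_i$ with $T_i(x)$ whenever $i$ lies in a block with label in $I$. Let $W^I(x)$ be the product of the $h_i(x)$ over those indices.

**Lemma 2.2.** *For every set $I$ of labels and every $G\ge0$,*

$$\int G(S^I(x))\,W^I(x)\,dx=\int G(y)\,dy.$$

*Proof.* Write $W^I=\prod_i w_i$, where $w_i=h_i$ if coordinate $i$ is replaced and $w_i=1$ otherwise. Both $S_i^I$ and $w_i$ depend only on $x_1,\dots,x_i$.

Fix $x_1,\dots,x_{i-1}$. These values determine the labels of the two blocks that are open when $i$ is scanned. As a function of $t=x_i$, the coordinate $S^I_i$ is therefore one of

$$t,\qquad \max\{t,T_i\},\qquad\min\{t,T_i\},\qquad T_i,$$

according as $I$ contains neither label, only the rising label, only the falling label, or both.

Each of these maps is an increasing Lipschitz bijection of $(0,1)$, and its derivative is $w_i$ almost everywhere. This is clear where $T_i\ne t$. On the set where $T_i=t$, both the derivative and $h_i$ equal $1$ almost everywhere, because a Lipschitz function has derivative zero almost everywhere on its zero set.

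Now integrate over $x_n$ and substitute $y_n=S_n^I$. Repeat for $x_{n-1},\dots,x_1$. □

We return to general independent variables. For $J\ge1$, call an integrable function $\psi\ge0$ *$J$-regular* if

$$\psi(x)\le J\,\mathsf E_i\psi(x)<\infty\qquad\text{for all }x\in D\text{ and all }i.$$

**Theorem 2.3.** *Let $u,G\ge0$, with $G$ integrable. Suppose that on every $(d+1)$-cube, and at every vertex $z$,*

$$u(x(z))\le\sum_{w\ne z}G(x(w)).\tag{2.3}$$

*Let $\psi$ be $J$-regular, let $K>2d+2$, and put $\Lambda=K^{d+2}J^d$. Then*

$$\mathsf E\big[u\,\mathbf 1_{\{\psi>\Lambda\mathsf E\psi\}}\big]\le\frac{2d+2}{K-2d-2}\,\mathsf EG.\tag{2.4}$$

*Proof.* Suppose first that $\psi$ is bounded above and below by positive constants. In this case we prove the bound for the larger set $B=\{\psi\ge\Lambda\mathsf E\psi\}$.

The quantile function of $X_i$ is a nondecreasing map from $(0,1)$ into its support. Composing with these maps preserves all the hypotheses. We may thus work on $(0,1)^n$ and use the construction above. Integrating the regularity condition over the coordinates after $i$ gives $h_i\le J$.

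The product of the $h_i$ over a closed block is less than $KJ$, since it was less than $K$ before the last index was added. The product over each of the two blocks left open is less than $K$. If at most $d$ blocks are closed, (2.2) gives

$$\psi(x)/\mathsf E\psi<(KJ)^dK^2=\Lambda.$$

Hence every $x\in B$ has at least $d+1$ closed blocks. Take the first $d+1$ to close. Their labels form a subset $L(x)$ of the fixed set

$$L=\{+,-\}\times\{1,\dots,d+1\}.$$

The points $S^I(x)$, for $I\subseteq L(x)$, are the vertices of a $(d+1)$-cube. To see this, assign one bit to each chosen block. Move a rising block when its bit is $1$, and a falling block when its bit is $0$. Every coordinate is then nondecreasing in its bit.

The vertex with $I=\emptyset$ is $x$, and $W^I(x)\ge K^{|I|}$ for $I\subseteq L(x)$. By (2.3),

$$u(x)\mathbf 1_B(x)\le\sum_{\emptyset\ne I\subseteq L}K^{-|I|}\,W^I(x)\,G(S^I(x)).$$

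Integrating and applying Lemma 2.2, we get

$$\mathsf E[u\mathbf 1_B]\le\big((1+1/K)^{2d+2}-1\big)\mathsf EG\le\frac{2d+2}{K-2d-2}\,\mathsf EG.$$

The last step uses $(1+1/K)^m\le e^{m/K}\le(1-m/K)^{-1}$ for $m<K$.

For general $\psi$, take $\eta>0$ and put

$$N=\Lambda(\mathsf E\psi+\eta),\qquad\psi'=\min\{\psi+\eta,N\}.$$

The function $\psi+\eta$ is $J$-regular, and so is $\psi'$. Indeed, consider a coordinate line on which the supremum $\sigma$ of $\psi+\eta$ exceeds $N$. Regularity makes $\sigma$ finite. On this line $\psi'\ge(N/\sigma)(\psi+\eta)$, so $\mathsf E_i\psi'\ge N/J\ge\psi'/J$. On all other lines $\psi'=\psi+\eta$.

The first part of the proof applies to $\psi'$. Moreover,

$$\{\psi\ge\Lambda\mathsf E\psi+(\Lambda-1)\eta\}\subseteq\{\psi'\ge\Lambda\mathsf E\psi'\}.$$

Letting $\eta\downarrow0$ proves (2.4). □

From now on we write

$$\gamma=\gamma(d,M)=\big(2(d+1)(4M+3)\big)^{-(d+2)}.\tag{2.5}$$

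**Corollary 2.4.** *Let $f$ be integrable and $(d,M)$-tame, with $\mathsf Ef\ge0$. For every $J$-regular $\psi$,*

$$\mathsf E\big[f_+\mathbf 1_{\{\psi>\gamma^{-1}J^d\,\mathsf E\psi\}}\big]\le\tfrac12\,\mathsf Ef_+.$$

*Proof.* By (2.1), condition (2.3) holds with $u=f_+$ and $G=(M+1)f_++Mf_-$. Since $\mathsf Ef_-\le\mathsf Ef_+$, we have $\mathsf EG\le(2M+1)\mathsf Ef_+$. Apply Theorem 2.3 with $K=2(d+1)(4M+3)$, for which the coefficient in (2.4) is $1/(4M+2)$. □

The next three theorems come from three choices of $\psi$.

**Theorem 2.5.** *Suppose that each $X_i$ takes finitely many values, each with probability at least $\lambda$. If $f$ is nonconstant and $(d,M)$-tame, then*

$$\mathrm{Prob}\Big\{f(X)>\mathsf Ef+\tfrac14\mathsf E|f-\mathsf Ef|\Big\}\ge\gamma\lambda^d.$$

*Proof.* Assume $\mathsf Ef=0$. Put $m=\mathsf Ef_+=\frac12\mathsf E|f|>0$ and $A=\{f>m/2\}$. The contribution to $\mathsf Ef_+$ from outside $A$ is at most $(m/2)\,\mathrm{Prob}\{f>0\}<m/2$. Hence $\mathsf E[f_+\mathbf 1_A]>m/2$.

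Every nonnegative function on $D$ is $\lambda^{-1}$-regular. Take $\psi=\mathbf 1_A$. If $\mathrm{Prob}(A)<\gamma\lambda^d$, then the set in Corollary 2.4 is $A$, which is a contradiction. □

## 3 Small Deviation Bounds for Functions of Independent Random Variables

We now remove the assumption on atoms. The mean may then be reached only through rare values of a few coordinates. We can compensate by allowing a small deviation, as Feige did, or by changing those coordinates.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent real random variables, and let $f$ be integrable and $(d,M)$-tame. Suppose that $\Delta\ge0$ and that, for all $x\in D$ and all $i$, the average $\mathsf E_if(x)$ is finite and*

$$f(x)-\mathsf E_if(x)\le\Delta.\tag{3.1}$$

*Then, for every $a>0$,*

$$\mathrm{Prob}\{f(X)>\mathsf Ef-a\}\ge\frac{\gamma}{2^{d+1}}\cdot\frac{a}{a+\Delta}.$$

*Proof.* Add a constant so that $\mathsf Ef=a$, and put $m=\mathsf Ef_+\ge a$. By (3.1), $f_+\le\mathsf E_if_++\Delta$. Thus $\psi=\Delta+f_+$ is $2$-regular.

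By Corollary 2.4, at least half of $\mathsf Ef_+$ comes from points where $\psi\le\gamma^{-1}2^d(\Delta+m)$. Since $f_+\le\psi$,

$$\frac m2\le\gamma^{-1}2^d(\Delta+m)\,\mathrm{Prob}\{f>0\}.$$

The result follows from $m/(m+\Delta)\ge a/(a+\Delta)$. □

Suppose that $X_i\ge0$ and $\mathsf EX_i\le1$. The function $f=-\sum_ix_i$ is $(1,1)$-tame and satisfies (3.1) with $\Delta=1$. This case is Feige's inequality with a smaller constant. The factor $a/(a+\Delta)$ is needed even for one variable: let $f$ equal $\Delta$ with that probability, and $-a$ otherwise.

**Theorem 3.2.** *Let $X_1,\dots,X_n$ be independent real random variables, and let $f$ be integrable and $(d,M)$-tame. On an event of probability at least $(\gamma/2)^{d+1}$, there is a point $y\in D$ that differs from $X$ in at most $d$ coordinates and satisfies $f(y)\ge\mathsf Ef$.*

*Proof.* Assume $\mathsf Ef=0$. If $\mathsf Ef_+=0$, then $f(X)=0$ almost surely and we take $y=X$. Otherwise choose a compact set $A\subseteq\{f>0\}$ with $\mathsf E[f_+\mathbf 1_A]>\frac12\mathsf Ef_+$.

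Let $\rho(x)$ be the Hamming distance from $x$ to $A$. Its sublevel sets are closed, so it is Borel. Put $s=\gamma/2$ and $\psi=s^{\rho}$. Changing one coordinate changes $\rho$ by at most one, so $\psi$ is $s^{-1}$-regular.

If $\mathsf E\psi<\gamma s^d$, the set in Corollary 2.4 would contain $A$, which is impossible. Therefore

$$2s^{d+1}=\gamma s^d\le\mathsf E\psi\le\mathrm{Prob}\{\rho(X)\le d\}+s^{d+1}.\qquad\square$$

## 4 Minor-Closed Classes

In this section all variables are Boolean. We begin by relating the index to tameness.

**Lemma 4.1.** *A minor-closed class $\mathcal C$ has index at most $d$ if and only if there is one $M$ for which all its members are $(d,M)$-tame.*

*Proof.* Suppose that no $M$ works. For each positive integer $j$, some $g_j\in\mathcal C$ in $d+1$ variables violates (2.1) with $M=j$. After passing to a subsequence, the violation is always at the same vertex $z$. Put $b_j=\max_{w\ne z}g_j(w)$. Then $g_j(z)>b_j$, and

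$$\frac{g_j-b_j}{g_j(z)-b_j}$$

equals $1$ at $z$ and lies in $[-1/j,0]$ elsewhere. So the index is at least $d+1$.

Conversely, suppose that the index is at least $d+1$. By fixing surplus variables, we obtain a point indicator in exactly $d+1$ variables as a limit of rescaled members. This indicator violates (2.1) for every $M$. For fixed $M$, inequality (2.1) survives rescaling and limits, so no $M$ works for the whole class. □

**Theorem 4.2.** *Let $\mathcal C$ be a minor-closed class of index $d\in\{0,1,\dots,\infty\}$, and let $0<\lambda\le1/2$.*

1. *For $1\le n\le d$, we have $\pi_n(\mathcal C,\lambda)=\lambda^n$.*
2. *If $d<\infty$, there is $\gamma>0$, depending only on $\mathcal C$, such that $\gamma\lambda^d\le\pi_n(\mathcal C,\lambda)\le\lambda^d$ for all $n\ge d$.*
3. *Let $r\ge0$ be an integer. Consider the probability that $X$ is within Hamming distance $r$ of $\{f\ge\mathsf Ef\}$. It is bounded away from zero over all $f\in\mathcal C$ and all product distributions if and only if $r\ge d$.*

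*Proof.* Let $1\le k\le d$ be finite. Fixing variables if necessary, choose rescaled members $g_j$ that converge to the indicator of some $z\in\{0,1\}^k$. Let $\mathrm{Prob}\{X_i=z_i\}=\lambda$ for each $i$. Then $\mathsf Eg_j\to\lambda^k\in(0,1)$. For large $j$,

$$\{g_j\ge\mathsf Eg_j\}=\{z\}.\tag{4.1}$$

Taking $k=n$ gives the upper bound in part 1. The lower bound holds because every function reaches its mean somewhere, and every point has probability at least $\lambda^n$.

For part 2, the upper bound is trivial if $d=0$. Otherwise use (4.1) with $k=d$ and add unused variables. The lower bound follows from Lemma 4.1 and Theorem 2.5, since constant functions reach their mean everywhere.

For part 3, the case $r\ge d$ follows from Lemma 4.1 and Theorem 3.2. If $r<d$, use (4.1) with $k=r+1$. The probability in question is then $1-(1-\lambda)^{r+1}$, which tends to zero with $\lambda$. □

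Closure under identification of variables cannot be dropped. The functions $c\,2^{\sum_{i\in S}x_i}$, with $c>0$, are closed under the other operations. Their worst-case fraction tends to zero, but it exceeds $2^{-n}$ for every $n\ge3$.

The next theorem quantifies the dichotomy.

**Theorem 4.3.** *Let $\varepsilon_k$ be the infimum of $\mathrm{Prob}\{f(X)\ge\mathsf Ef\}$, for unbiased bits, over all $n$ and all $f:\{0,1\}^n\to\mathbb R$ with no spike minor in $k$ variables. Then*

$$\big(k\,2^{k+4}\big)^{-(k+1)}\le\varepsilon_k\le2^{-(1/(4e)-o(1))k^2}.$$

*The lower bound holds for every $k\ge1$, and $o(1)$ refers to $k\to\infty$.*

*Proof.* Let $g$ be a minor of $f$ in $k$ variables and let $z$ be a vertex. At least two vertices reach the average of $g$, so $b=\max_{w\ne z}g(w)$ is at least that average. It follows that

$$g(z)-b\le\sum_{w\ne z}(b-g(w))\le(2^k-2)\Big(b-\min_{w\ne z}g(w)\Big).$$

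Thus $f$ is $(k-1,2^k-2)$-tame. Theorem 2.5 gives probability at least $2^{-(k-1)}(k2^{k+3})^{-(k+1)}$, which implies the lower bound. The upper bound is proved in Appendix A. □

We now prove a converse to the fourth moment approach. By the kurtosis of a nonconstant $f$ we mean $\mathsf E(f-\mathsf Ef)^4/(\mathrm{Var}f)^2$.

**Theorem 4.4.** *For a minor-closed class $\mathcal C$ and unbiased bits, the following are equivalent.*

1. *The nonconstant members of $\mathcal C$ have uniformly bounded kurtosis.*
2. *Both $\mathrm{Prob}\{f\ge\mathsf Ef\}$ and $\mathrm{Prob}\{f\le\mathsf Ef\}$ are bounded away from zero on $\mathcal C$.*
3. *Both $\mathcal C$ and $-\mathcal C=\{-f:f\in\mathcal C\}$ have finite index.*

*Proof.* Statement 1 implies 2 by (1.4), and 2 implies 3 by Theorem 4.2.

Assume 3. By Lemma 4.1, there are $d$ and $M$ such that $f$ and $-f$ are $(d,M)$-tame for all $f\in\mathcal C$. Subtract the mean from $f$. On each $(d+1)$-cube, (2.1) gives

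$$|f(x(z))|\le(2M+1)\max_{w\ne z}|f(x(w))|.$$

Apply Theorem 2.3 with

$$u=f^4,\quad G=(2M+1)^4f^4,\quad\psi=f^2,\quad J=2,\quad K=(2d+2)\big(2(2M+1)^4+1\big).$$

The set $\{f^2>\Lambda\mathsf Ef^2\}$ contributes at most half of $\mathsf Ef^4$. Its complement contributes at most $\Lambda(\mathsf Ef^2)^2$. Hence the kurtosis is at most $2\Lambda$. □

## 5 Applications

To apply the theorems, it suffices to check an inequality in a bounded number of variables. We say that $f$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, with coordinatewise maximum and minimum.

**Lemma 5.1.** *A function of degree at most $d$ is $(d,2^d-1)$-tame. A submodular function is $(2,1)$-tame.*

*Proof.* Both properties pass to minors. If $g$ has degree at most $d$ on $\{0,1\}^{d+1}$, its sums over the even and the odd vertices agree. So $g(z)$ is a sum of $2^d$ other values minus a sum of $2^d-1$ other values. This gives (2.1).

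A vertex $z\in\{0,1\}^3$ has two equal coordinates, say $i$ and $j$. Writing superscripts for flipped bits, submodularity gives $g(z)\le g(z^i)+g(z^j)-g(z^{ij})$. This gives (2.1) with $M=1$. □

On Boolean cubes these classes have index exactly $d$ and $2$, as $x_1\cdots x_d$ and $x_1(1-x_2)$ show.

Submodularity is a sign condition on second differences. We can classify all conditions of this type. Let $\partial_if=f|_{x_i=1}-f|_{x_i=0}$. Write $\partial^rf\le0$ if $\partial_{i_1}\cdots\partial_{i_r}f\le0$ for all distinct $i_1,\dots,i_r$, and define $\partial^rf\ge0$ in the same way.

**Corollary 5.2.** *Let $\mathcal C$ consist of all functions on Boolean cubes that satisfy a given list of conditions $\partial^rf\le0$ or $\partial^rf\ge0$, with $r\ge1$. Then $\inf_n\pi_n(\mathcal C,1/2)>0$ if and only if the list contains a condition $\partial^rf\le0$ and a condition $(-1)^s\partial^sf\le0$. These may be the same condition. In that case $d(\mathcal C)\le r+s-2$.*

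*Proof.* A difference along a block of identified variables is a telescoping sum of differences along single variables. Hence $\mathcal C$ is minor-closed.

If the first type of condition is absent, $\mathcal C$ contains every $\prod_ix_i$. If the second is absent, it contains every $\prod_i(1-x_i)$. In either case the index is infinite.

Suppose both are present. A vertex of $\{0,1\}^{r+s-1}$ has at least $r$ ones or at least $s$ zeros. It is therefore the top of an $r$-dimensional face or the bottom of an $s$-dimensional face. The corresponding sign condition gives (2.1) with $M=2^{\max\{r,s\}-1}-1$. Now apply Lemma 4.1 and Theorem 4.2. □

In robust optimization the objective is often the worst value over several scenarios. Taking a minimum can destroy both submodularity and bounded degree. It preserves tameness, at the cost of a larger $d$.

We use the finite unions theorem [8, Section 3.4]. For all $k$ and $r$, there is $N(k,r)$ with the following property. In every $r$-coloring of the nonempty subsets of an $N(k,r)$-element set, there are $k$ disjoint nonempty subsets whose nonempty unions all have the same color.

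**Lemma 5.3.** *If $f_1,\dots,f_r$ are $(d,M)$-tame, then $\min_jf_j$ is $(2N-2,M)$-tame, where $N=N(d+1,r)$.*

*Proof.* On a $(2N-1)$-cube, write the minor as $g=\min_jg_j$, and fix a vertex $z$. Choose $N$ coordinates on which $z$ is constant. Color each nonempty subset $S$ of these by an index $j$ that attains the minimum after the bits in $S$ are flipped.

The finite unions theorem gives $d+1$ disjoint blocks whose nonempty unions have one color $j$. Since $z$ is constant on the chosen coordinates, flipping these blocks generates a $(d+1)$-cube through $z$. On its other vertices $g=g_j$, while $g(z)\le g_j(z)$. Inequality (2.1) for $g_j$ therefore implies (2.1) for $g$ on this cube. Enlarging the set of other vertices can only increase its right side. □

**Theorem 5.4.** *For all $r$ and $d$ there are $c>0$ and an integer $k$ with the following property. Let $f=\min\{f_1,\dots,f_r\}$ on $\{0,1\}^n$, where each $f_j$ is submodular or has degree at most $d$.*

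1. *At least $c\,2^n$ points have value at least the uniform average of $f$.*
2. *For any product distribution and $0<\epsilon<1$, draw $\lceil c^{-1}\ln(1/\epsilon)\rceil$ independent samples. With probability at least $1-\epsilon$, some point within Hamming distance $k$ of a sample has value at least $\mathsf Ef$.*

*Proof.* By Lemmas 5.1 and 5.3, $f$ is $(k,M)$-tame with $k$ and $M$ depending only on $r$ and $d$. Part 1 follows from Theorem 2.5. By Theorem 3.2, after decreasing $c$, each sample succeeds in part 2 with probability at least $c$. Thus $t$ samples all fail with probability at most $e^{-ct}$. □

For example, take $r$ hypergraphs on a common vertex set, with nonnegative weights and edges of any size. Score each cut by the least of its $r$ weights. Hypergraph cut functions are submodular, so the fraction of cuts that reach the average score is bounded below in terms of $r$ alone. The dependence on $r$ in Theorem 5.4 cannot be removed, because every function on a cube is a minimum of finitely many affine functions.

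## A Proof of the Upper Bound in Theorem 4.3

Let $k\ge4$ and put $N_k=2^k-2k-2$. Let $q$ be the largest even integer such that

$$(1-2/k)^q\ge1/N_k.\tag{A.1}$$

Then $q\ge2$ and $q=(1+o(1))\,k^2(\ln2)/2$. Define

$$f_n(x)=\Big(n^{-1/2}\sum_{i=1}^n(2x_i-1)\Big)^q.$$

**Lemma A.1.** *No minor of $f_n$ in $k$ variables is a spike.*

*Proof.* Every such minor has the form $g=\ell^q$ with $\ell$ affine. The case $\ell=0$ is trivial. Otherwise, after scaling and a change of sign, assume that $|\ell|\le1$ on the cube and that $\ell(z)=1$ at some vertex $z$.

Flipping the bits of $z$ in a set $S$ gives the value $1-\sum_{j\in S}a_j$, where $a_j\ge0$ and $\sum_ja_j\le2$. Put

$$a=\min_ja_j\le2/k,\qquad b=\max_{w\ne z}g(w).$$

By (A.1), $1\ge b\ge(1-a)^q\ge1/N_k$.

There are $N_k$ sets $S$ with $2\le|S|\le k-2$. At the corresponding vertices, $-1+2a\le\ell\le1-2a$, and hence

$$g\le(1-2a)^q\le(1-a)^{2q}\le b^2.$$

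All remaining vertices other than $z$ have $g\le b$. Consequently,

$$\sum_w(g(w)-b)\le(1-b)-N_k(b-b^2)=(1-b)(1-N_kb)\le0.$$

The average of $g$ is thus at most $b$. Both $z$ and a vertex $w\ne z$ with $g(w)=b$ reach it. □

*Proof of the upper bound.* Let $Z$ be standard normal. For fixed $q$, the central limit theorem and convergence of the moments give

$$\lim_{n\to\infty}\mathrm{Prob}\{f_n(X)\ge\mathsf Ef_n\}=\mathrm{Prob}\{Z^q\ge\mathsf EZ^q\}.$$

By concavity of the logarithm,

$$\ln\mathsf EZ^q=\sum_{j=1}^{q/2}\ln(2j-1)\ge\frac12\int_0^q\ln t\,dt=\frac q2\ln\frac qe.$$

Lemma A.1 and the estimate $\mathrm{Prob}\{|Z|\ge t\}\le e^{-t^2/2}$ now yield

$$\varepsilon_k\le\mathrm{Prob}\big\{|Z|\ge\sqrt{q/e}\big\}\le e^{-q/(2e)}=2^{-(1/(4e)-o(1))k^2}.\qquad\square$$
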